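# A Short Proof of Convergence for Local Swap Schelling Games with Two Types on 8-Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Swap Schelling Game, agents fill the vertices of a graph, and two of them trade places if both thereby raise the fraction of their neighbors who share their type. Bilò, Bilò, Lenzner and Molitor found that locality decides whether this process must stop on grids with 8-neighborhoods. With two types, unrestricted swaps may cycle, whereas swaps between neighbors always reach an equilibrium. Their convergence proof is a long case analysis of sequences of swaps.

We give a short, self-contained proof for two types on 8-grids of every size. Giving the edges along the boundary weight 3 and all other edges weight 2 makes the total weight of the monochromatic edges non-decreasing. The few swaps that preserve this weight are handled by counting color changes along one path or cycle. We also give a one-paragraph proof of the same authors' upper bound on the Local Price of Anarchy for two types on regular graphs.

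## 1 Introduction

The residents of a city often end up sorted into homogeneous districts, although few of them ask for this outcome. Schelling [7] explained the effect with agents of two types who live on a line or a checkerboard and have a mild preference for neighbors like themselves. In game-theoretic versions of his model [1, 4, 5, 6], agents relocate strategically. If no home is vacant, they can do so only by swapping, and a basic question is whether the swapping ever ends.

On regular graphs it does, since every profitable swap increases the number of edges between agents of the same type. A checkerboard on which diagonal cells count as neighbors is regular except at its boundary. Bilò, Bilò, Lenzner and Molitor [2] showed that this small irregularity already allows the dynamics to cycle. They also showed that, for two types, convergence is restored if only neighbors may swap. This second result is the central theorem of [2] on the effect of locality, and it has by far the longest proof in that paper. Our aim is to prove it simply.

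### 1.1 Model, Definitions and Notation

Let $G=(V,E)$ be a connected graph with $n\ge 2$ vertices, and let $\delta_v$ be the degree of $v$. In a *Swap Schelling Game with two types (2-SSG)*, every vertex holds one agent, who is orange or blue. We identify a placement of the agents with the coloring of $V$ that it induces. A *like neighbor* of a vertex is a neighbor of the same color, and a vertex without like neighbors is *isolated*. The utility of the agent at $v$ is the number of like neighbors of $v$ divided by $\delta_v$.

A *swap* exchanges two agents. It is *profitable* if both strictly gain, which forces their colors to differ. It is *local* if their vertices are adjacent. The *local 2-SSG* allows only local swaps, and a coloring without a profitable local swap is a *local swap equilibrium*. The game has the *finite improvement property (FIP)* if there is no infinite sequence of profitable local swaps.

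The *social welfare* is the sum of all utilities. The *Local Price of Anarchy (LPoA)* is the ratio of the optimal welfare to the lowest welfare of a local swap equilibrium.

The *8-grid* with $\ell$ rows and $h$ columns has the vertices $(i,j)$, with column $0\le i<h$ and row $0\le j<\ell$. Distinct vertices are adjacent if they differ by at most 1 in each coordinate. By symmetry we assume $\ell\le h$. The first and last rows and the first and last columns are the *sides*. An edge is *outer* if its endpoints lie in a common side.

For $\ell=1$ the grid is a path. For $\ell\geq 2$ it consists of *corners* (degree 3), *border vertices* (degree 5) and *middle vertices* (degree 8). Each corner or border vertex lies on exactly two outer edges, and a middle vertex lies on none. The *front* of a border vertex consists of the three neighbors joined to it by non-outer edges. For example, the front of $(i,0)$ is $\{(i-1,1),(i,1),(i+1,1)\}$.

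Let $\Phi$ be the number of monochromatic edges and $\Omega$ the number of monochromatic outer edges. We work with the *weighted potential*
$$W=2\Phi+\Omega .$$

### 1.2 Related Work

Strategic Schelling games were studied by Chauhan et al. [4], Echzell et al. [5] and Elkind et al. [6]. The swap model used here is that of Agarwal et al. [1]. The use of $\Phi$ as a potential on regular graphs goes back to [4, 5].

The closest work is [2], later published as [3]. Our references to numbered statements and proofs are to [2]. Its Theorem 2.8 states the FIP for local 2-SSGs on 8-grids, and its Theorem 2.9 gives a cycle of non-local swaps. The proof of Theorem 2.8 first identifies the swaps that do not increase $\Phi$. It then examines what must happen before such a swap can recur at the same place, with the number of isolated vertices as a tie-breaker. This takes several levels of cases, illustrated by 26 pictured configurations. We are not aware of a simpler proof in the literature.

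The bounds on the change of $\Phi$ in our Lemma 2.1 redo a calculation from Lemmas 2.2 and 2.7 of [2]. Our Lemma 2.3 is the familiar counting of domain walls in one-dimensional majority dynamics. We prove everything that we use.

### 1.3 Our Contribution

We reprove Theorem 2.8 of [2] in full, that is, for all grid dimensions and all numbers of orange and blue agents (Theorem 2.7). The main new ingredient is the potential $W$. No profitable local swap lowers it, so there are no losses to charge to later swaps. A cycle could consist only of swaps that preserve $W$, and these are rigid enough to reduce the problem to one dimension.

Independently, Section 3 reproves the upper bound on the LPoA for two types on regular graphs [2, Corollary 3.9] by a single summation over edges.

## 2 Equilibrium Existence and Dynamics

Throughout this section, $G$ is an 8-grid and "swap" means a profitable local swap in a 2-SSG. We first determine the effect of a single swap on $W$. All conditions in the following lemma refer to the coloring before the swap.

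**Lemma 2.1.** *No swap decreases $W$. If a swap preserves $W$, then $\ell\ge2$ and its vertices can be named $u,v$ so that it has one of the following types.*

* **(A)** *$u$ is an isolated corner and $v$ is a middle vertex.*
* **(B)** *$u$ is an isolated corner and $v$ is a border vertex. The two neighbors of $v$ at distance 2 from $u$ have different colors, and the swap preserves $\Phi$.*
* **(C)** *$u$ is a border vertex, $v$ is a middle vertex, and the whole front of $u$ has the color of $v$. Either $u$ is isolated or the swap increases $\Phi$.*

**Proof.** Let $\delta_u\le\delta_v$, and let $u$ and $v$ have $a$ and $b$ like neighbors, respectively. The agent moving from $v$ to $u$ gains, so
$$\frac{b}{\delta_v}<\frac{\delta_u-1-a}{\delta_u}. \tag{1}$$
An edge switches between monochromatic and bichromatic precisely when it has exactly one endpoint in $\{u,v\}$. Of these edges, $a+b$ are monochromatic before the swap. Writing $\Delta$ for the change caused by the swap, we get
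$$\Delta\Phi=\delta_u+\delta_v-2-2(a+b),\qquad \Delta\Omega\ge-(a+b).$$

If $\delta_u=\delta_v$, then (1) gives $a+b\le\delta_u-2$, so $\Delta\Phi\ge2$. Moreover, $\Delta\Omega=0$ if the degree is 8, and $\Delta\Omega\ge-3$ otherwise. Hence $\Delta W>0$.

Now let $\delta_u<\delta_v$. By (1) we have $a\le\delta_u-2$. In particular $\delta_u\geq 2$, so $G$ is not a path. We need two more bounds on $\Delta\Omega$.

* If $v$ is a middle vertex, the only outer edges that switch are the two at $u$. Hence $\Delta\Omega\ge2-2\min\{a,2\}$.
* If $v$ is a border vertex and $a=0$, then $\Delta\Omega\ge0$. Indeed, equally many outer edges switch at $u$ and at $v$, and all those at $u$ become monochromatic.

This leaves the following possibilities.

| $(\delta_u,\delta_v)$ | $a$ | largest $b$ allowed by (1) | $\Delta\Phi\ge$ | $\Delta\Omega\ge$ | $\Delta W\ge$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $(3,8)$ | 0 | 5 | $-1$ | 2 | **0** |
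| $(3,8)$ | 1 | 2 | 3 | 0 | 6 |
| $(3,5)$ | 0 | 3 | 0 | 0 | **0** |
| $(3,5)$ | 1 | 1 | 2 | $-2$ | 2 |
| $(5,8)$ | 0 | 6 | $-1$ | 2 | **0** |
| $(5,8)$ | 1 | 4 | 1 | 0 | 2 |
| $(5,8)$ | 2 | 3 | 1 | $-2$ | **0** |
| $(5,8)$ | 3 | 1 | 3 | $-2$ | 4 |

Thus $\Delta W\ge0$. Equality requires a row with a bold zero in which all bounds are attained.

The first such row gives type (A). In the second, $v$ has exactly three like neighbors, two of which are its common neighbors with $u$. This gives type (B). The third gives type (C) with $u$ isolated. In the fourth, $\Delta\Omega=-2$ means that both like neighbors of $u$ are joined to it by outer edges. This gives type (C) with $\Delta\Phi=1$. ∎

Suppose from now on that the FIP fails. There are finitely many colorings, so some non-empty sequence of swaps returns to its initial coloring. We fix such a sequence and repeat it forever. Lemmas 2.2–2.6 refer to the swaps of this periodic sequence. We will repeatedly use the following fact.

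> $(\ast)$ If no swap decreases some function of the coloring, then no swap increases it.

Applied to $W$, this shows that $\ell\ge2$ and that every swap has type (A), (B) or (C).

Call a vertex *frozen* if it takes part in no swap. Every other vertex changes its color in both directions. Say that $x$ *follows* a vertex $y\ne x$ if the two have the same color right after every swap involving $x$.

**Lemma 2.2.** *Two vertices that follow each other are frozen. In particular, a vertex that follows a frozen vertex is frozen.*

**Proof.** The two vertices never swap with each other, as their colors would differ afterwards. So every swap involving one of them turns their colors from different to equal, and no swap does the reverse. By $(\ast)$, there is no such swap. The second claim holds because a frozen vertex vacuously follows every other vertex. ∎

**Lemma 2.3.** *Let $H$ be a path or cycle in $G$, and read the colors of a fixed, possibly empty, set of its vertices as reversed. Suppose that every swap recolors at most one vertex of $H$, and that just before the swap this vertex agrees in color with an $H$-neighbor. Then at that moment it also has a second $H$-neighbor, with which it disagrees.*

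**Proof.** Each such recoloring makes one edge of $H$ bichromatic and at most one edge of $H$ monochromatic. So the number of bichromatic edges of $H$ never decreases, and by $(\ast)$ it is constant. Hence each recoloring does make an edge of $H$ monochromatic. ∎

Next we look at the corners.

**Lemma 2.4.** *Let $\ell\ge3$. No swap has type (A). Before a swap of type (C), the vertex $u$ has the color of every corner adjacent to it.*

**Proof.** Let $c$ be a corner and let $p,q$ be its two border neighbors. Each of $p,q$ lies in the front of the other. If $c,p,q$ all have the same color, then none of them can swap:

* The corner $c$ is not isolated.
* A swap of type (C) at $p$ or $q$ requires $p$ and $q$ to differ.
* A swap of type (B) between $p$ and another corner requires $c$ and $q$ to differ, and symmetrically for $q$.

By $(\ast)$, no swap makes such a triangle monochromatic. A swap of type (A) at $c$ would do so. So would a swap of type (C) at $p$ while $p$ and $c$ differ, since it gives $p$ the color of $q$. ∎

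We can now show that the agents on middle vertices never move.

**Lemma 2.5.** *If $\ell\ge4$, then all middle vertices are frozen.*

**Proof.** The middle vertices form an 8-grid with at least two rows and two columns. Let $H$ be the cycle formed by the outer edges of this smaller grid, with no colors reversed. The middle vertices in any front are two or three consecutive vertices of $H$. Only swaps of type (C) affect $H$, and in these the front of $u$ is monochromatic. So Lemma 2.3 applies and yields:

> $(\ast\ast)$ Before a swap of type (C), $v$ has exactly one like $H$-neighbor, and this neighbor lies in the front of $u$.

Suppose that $u$ is isolated in some swap of type (C). By Lemma 2.4, $u$ is not adjacent to a corner, so its whole front lies on $H$. By $(\ast\ast)$, $v$ is not the central vertex of the front. Up to symmetry, $u=(i,0)$ is orange and $v=(i+1,1)$. In columns $i-1,i,i+1$, with row 0 at the bottom, the swap is
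$$\begin{matrix}B&B&B\\ B&O&B\end{matrix}\quad\longrightarrow\quad\begin{matrix}\mathbf B&\mathbf B&O\\ \mathbf B&\mathbf B&B\end{matrix}$$
It makes the square $Q=\{i-1,i\}\times\{0,1\}$ entirely blue. We check that no vertex of $Q$ can swap while $Q$ is blue.

* A border vertex of $Q$ has a blue vertex in its front, which excludes type (C). If it is adjacent to a corner, then its two neighbors at distance 2 from that corner lie in $Q$, which excludes type (B).
* A middle vertex of $Q$ needs an orange partner. By $(\ast\ast)$, the front of this partner contains both $(i-1,1)$ and $(i,1)$. As the grid has at least four rows, the only such border vertices are $(i-1,0)$ and $(i,0)$, and both are blue.

So $u$ never becomes orange again, which contradicts periodicity.

Consequently, every swap of type (C) increases $\Phi$. All other swaps have type (B) and preserve $\Phi$. By $(\ast)$, no swap has type (C). ∎

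With three rows, the middle vertices form a path, and we use its ends instead.

**Lemma 2.6.** *If $\ell=3$, then all middle vertices are frozen.*

**Proof.** Let $x_j=(j,1)$, for $1\le j\le h-2$, be the middle vertices. Add the opposite corners $x_0=(0,0)$ and $x_{h-1}=(h-1,2)$. Let $H$ be the path $x_0,\dots,x_{h-1}$, with the colors of its two ends reversed.

Every swap recolors at most one vertex of $H$. We check that this vertex agrees with an $H$-neighbor beforehand.

* An end of $H$ is isolated when it swaps, so its reversed color agrees with its $H$-neighbor.
* In a swap of type (C), if the front of $u$ contains at least two middle vertices, then one of them is a like $H$-neighbor of $v$.
* In any other swap of type (C), $u$ is the midpoint of a side with three vertices. This side contains an end of $H$, which is an $H$-neighbor of $v$. By Lemma 2.4 this end has the color of $u$, so its reversed color is that of $v$.

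Hence Lemma 2.3 applies. The ends of $H$ have no second $H$-neighbor, so they are frozen. By symmetry all four corners are frozen, and every swap has type (C).

A border vertex therefore follows each vertex of its front with which it never swaps. In particular, the two border neighbors of a corner follow each other, and they are frozen by Lemma 2.2.

Suppose that some middle vertex is not frozen, and let $x_j$ be the leftmost one. Consider any swap of $x_j$, with partner $u$. Since $u$ is not adjacent to a corner, its front consists of three middle vertices. By Lemma 2.2 none of them is frozen, so they are $x_j,x_{j+1},x_{j+2}$. Thus $x_j$ agrees with $x_{j+1}$ before the swap, and by Lemma 2.3 it disagrees in $H$ with $x_{j-1}$. But $x_{j-1}$ is frozen. So $x_j$ has the same color before each of its swaps, a contradiction. ∎

**Theorem 2.7.** *On every 8-grid, every local 2-SSG has the FIP. In particular, profitable local swaps lead from any initial placement to a local swap equilibrium.*

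**Proof.** Otherwise, consider the periodic sequence fixed above, and recall that $\ell\ge2$. By Lemmas 2.5 and 2.6, all middle vertices, if there are any, are frozen. So every swap has type (B).

A corner is isolated when it swaps, so it follows each neighbor that is not a border vertex. If $\ell\ge3$, every corner follows its frozen middle neighbor. If $\ell=2$, two corners in the same column follow each other. In both cases all corners are frozen by Lemma 2.2. Then the sequence contains no swap at all, a contradiction. ∎

## 3 Price of Anarchy

We turn to the quality of equilibria on regular graphs. In [2], the following bound is derived from a system of inequalities between the numbers of agents at each utility level. A standard double count suffices.

**Theorem 3.1.** *Let $G$ be regular of degree $d=2\alpha+\beta$, with an integer $\alpha\ge1$ and $\beta\in\{0,1\}$. Then the LPoA of every local 2-SSG on $G$ is at most $2+\frac1\alpha$.*

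**Proof.** Fix a local swap equilibrium with $f$ bichromatic edges, and let $r_v$ be the number of them at $v$. A swap along a bichromatic edge $\{u,v\}$ changes the number of like neighbors of each of its two agents by $r_u+r_v-d-1$. Hence $r_u+r_v\le d+1$. For positive integers with a given sum, the sum of reciprocals is smallest when they are as equal as possible. Therefore
$$\frac1{r_u}+\frac1{r_v}\ \ge\ \frac1{\alpha+\beta}+\frac1{\alpha+1}\ =\ \frac2d\cdot\frac{2\alpha+1}{\alpha+1}.$$
Sum this inequality over all bichromatic edges. Every vertex contributes at most 1 to the left side, so $\frac{2f}{d}\le\frac{\alpha+1}{2\alpha+1}\,n$. The social welfare is thus $n-\frac{2f}d\ge\frac{\alpha}{2\alpha+1}\,n$, while the optimum is at most $n$. ∎

For the matching lower bound, which we do not reprove, see [2, Theorem 3.10].

## 4 Conclusion and Open Problems

For two types and local swaps, extra weight on the outer edges compensates for the irregular boundary of an 8-grid. The swaps that preserve the weighted potential are then too constrained to form a cycle.

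Our argument needs two types, since it uses that a swap turns every adjacent bichromatic edge into a monochromatic one. We leave open whether a similar weighting gives convergence on 8-grids for three or more types.
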